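# Almost Everywhere Divergence of Best ϕ-Entropy Estimates in Several Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Best ϕ-entropy estimates $x_n$ of a density $f$ on the $d$-dimensional torus are formed from the Fourier coefficients of $f$ in $nK$, where $K$ is any symmetric convex body. It is proved that if $d\ge2$ and the strictly convex function $\phi$ is $C^4$ and not quadratic on $(0,\infty)$, then the estimates of some continuous, strictly positive density diverge almost everywhere. This density can have modulus of continuity $O(\log^{-1/2}(1/\delta))$. For the Boltzmann–Shannon and Burg entropies and $d\ge2$, there are continuous, strictly positive densities for which every number in $[0,\infty]$ is a limit point of $x_n(t)$ at almost every $t$. When the minimum is not attained, $x_n$ is the limit in measure of the minimizing sequences.**

***Index Terms*—Maximum entropy methods, trigonometric moments, almost everywhere divergence, multidimensional spectral estimation, convex optimization.**

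## I. INTRODUCTION

Let $\phi:\mathbb R\to(-\infty,\infty]$ be convex and lower semicontinuous, finite on $(0,\infty)$, and strictly convex where it is finite. Let $\mu$ be normalized Lebesgue measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The ϕ-entropy of $x\in L_1$ is

$$I_\phi(x)=\int\phi(x(t))\,d\mu(t).$$

Fix a compact convex set $K=-K\subset\mathbb R^d$ with nonempty interior, such as a cube or a ball. Write $|\cdot|_K$ for its norm and $\mathcal T_n$ for the real trigonometric polynomials with frequencies in $nK$. Given a continuous density $f>0$, not necessarily of unit mass, put

$$A_n=\{x\in L_1:\ \hat x(\xi)=\hat f(\xi)\ \text{ for }\xi\in nK\cap\mathbb Z^d\}$$

and consider the problem

$$(P_n)\qquad\text{minimize } I_\phi(x)\ \text{ subject to } x\in A_n .$$

All minimizing sequences of $(P_n)$ have the same limit in measure (Section III). This limit is the best ϕ-entropy estimate $x_n$. It equals the minimizer whenever one exists, as it does for the Boltzmann–Shannon entropy $\phi(u)=u\log u$. The definition also covers the Burg entropy $\phi(u)=-\log u$ of multidimensional spectral estimation [11].

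Borwein and Lewis [2] proved that $\|x_n-f\|_1\to0$ in the Boltzmann–Shannon case. Teboulle and Vajda [15] obtained the same conclusion for every strictly convex $\phi$ on the half-line with superlinear growth. Rates and uniform convergence are known for sufficiently smooth positive densities of one variable [1], [2]. These results do not say whether the values $x_n(t)$ recover a general continuous density.

For $\phi(u)=u^2$ on the whole line, $x_n$ is a Fourier partial sum. If $K$ is a cube, then $x_n\to f$ a.e. by the theorem of Carleson [3] and its extensions by Fefferman [8], Sjölin [14] and Tevzadze [16]. For the Burg entropy and $d=1$, the question is a form of the nonlinear Carleson problem; see Poltoratski [13] and Denisov [5]. The counterexample in [5] concerns a phase, on which the Burg estimate does not depend.

We show that, for $d\ge2$ and every $K$, **almost everywhere convergence fails for every $\phi$ that is $C^4$ and not quadratic on $(0,\infty)$**, even for continuous positive densities (Theorem 2). For the Boltzmann–Shannon and Burg entropies there are such densities with

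$$\liminf_n x_n(t)=0,\qquad \limsup_n x_n(t)=\infty\qquad\text{a.e.}$$

(Theorem 3). In the Boltzmann–Shannon case this holds for the typical continuous positive density, in the sense of Baire category. Thus, with cubic moment sets, entropy minimization can diverge almost everywhere on data whose plain Fourier sums converge almost everywhere.

The proof adds to the density a small oscillation whose frequency depends on position. As $n$ grows, one part of the boundary of $nK$ reveals this oscillation behind a moving front. Another part acts as a Hilbert transform across the front, and the nonlinearity of $\phi'$ couples the two. The idea of producing a logarithm from a moving jump comes from Fefferman's example for rectangular sums [7], and it is also used in [12] and [5]. Here the logarithm serves as the time variable of a planar Hamiltonian flow, which the estimate follows far outside the perturbative range.

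Section II describes this flow and gives examples. Section III treats existence and stability, and gives a sufficient condition for convergence. Section IV constructs approximate solutions, and Section V proves the divergence theorems.

## II. EXAMPLES OF ϕ-ENTROPY FLOWS

Call a compact interval $U\subset(0,\infty)$ *regular* if $\phi$ is $C^4$ and $\phi''>0$ near $U$. Given such a $U$, fix a $C^3$ function $\psi:\mathbb R\to\mathbb R$ with $\psi'>0$, affine near $\pm\infty$, such that $\psi(\phi'(u))=u$ near $U$. Let $\tilde\phi$ be a primitive of $\psi^{-1}$.

For a finite symmetric set $\Gamma$ of frequencies on a torus, let $\Pi_\Gamma$ be the Fourier projection. On real polynomials with spectrum in $\Gamma$, the map $p\mapsto\Pi_\Gamma\psi(p)$ has the bounded, uniformly positive definite derivative $\Pi_\Gamma\psi'(p)\Pi_\Gamma$. It therefore has an inverse $P_\Gamma$. This inverse commutes with translations and has bounded continuous derivatives of orders one to three. It is strongly monotone, that is,

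$$\langle P_\Gamma m-P_\Gamma m',m-m'\rangle\ge c\|m-m'\|_2^2 .$$

It is also the gradient of the $C^4$ function

$$W_\Gamma(m)=\int\tilde\phi(\psi(P_\Gamma m)).$$

Take first $\Gamma=\{0,\pm1\}$ and $m(\vartheta)=u+2\operatorname{Re}(Be^{i\vartheta})$, with $u>0$ and $B\in\mathbb C$. We call $\rho_{u,B}=\psi(P_\Gamma m)$ a *profile*. Its mean is $u$ and its first Fourier coefficient is $B$. Let $w_0,w_1$ be the zeroth and first Fourier coefficients of $\psi'(P_\Gamma m)$, and put

$$\sigma=\frac{\partial^2W_\Gamma}{\partial B\,\partial\bar B},\qquad H=\frac{|w_0-w_1|^2}{w_0(w_0^2-|w_1|^2)},\qquad X=-\frac{iu^2}{\sigma}\frac{\partial H}{\partial\bar B}. \tag{1}$$

Both $\sigma$ and $w_0-|w_1|$ are bounded below by positive constants. Hence $X$ is bounded and Lipschitz in $(u,B)$ for $u$ in a compact interval. Define $b_u(s)$, $s\in\mathbb R$, by

$$b_u'=X(b_u),\qquad b_u(0)=0, \tag{2}$$

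and write $\rho_u^s=\rho_{u,b_u(s)}$. Since $\sigma$ is real, $H$ is constant along (2).

*Assumption 1:* The compact interval $U_0\subset(0,\infty)$, the number $S>0$ and the regular interval $U$ are such that $\rho_u^s$ takes its values in the interior of $U$ whenever $u\in U_0$ and $|s|\le S$.

*Example 1:* Let $U$ be regular, let $U_0$ lie in its interior, and suppose that $\phi'''\ne0$ on $U_0$. Since $\rho_u^0\equiv u$, Assumption 1 holds for small $S$. For small $B$,

$$w_0=\frac1{\phi''(u)}+O(|B|^2),\qquad w_1=-\frac{\phi'''(u)}{\phi''(u)^2}B+O(|B|^2).$$

Consequently

$$H=\phi''(u)+2\phi'''(u)\operatorname{Re}B+O(|B|^2),$$

and $X(0)\neq0$. So for small $S$ the number $\kappa=\frac12\min_{u\in U_0}|b_u(S)|$ is positive. The function $\rho_u^S-u$ has mean zero and $L_1$ norm at least $2\kappa$. Therefore the range of $\rho_u^S$ contains $[u-\kappa,u+\kappa]$.

*Example 2:* Let $\phi(u)=u\log u$ or $\phi(u)=-\log u$. For each $\beta=re^{i\alpha}$ in the open unit disc there is a unique probability density $\rho$ on $\mathbb T$ with first coefficient $\beta$ such that $\phi'(\rho)$ is a trigonometric polynomial of degree at most one. It is a von Mises density in the first case and a Poisson kernel in the second.

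Whenever the values of $u\rho$ are interior to $U$, we have $\rho_{u,u\beta}=u\rho$. Both $H$ and $\sigma$ scale like $u^{-1}$ in the first case and like $u^{-2}$ in the second. Hence, as long as the profiles stay inside $U$, we have $b_u(s)=u\beta(s)$, where $\beta(s)$ follows a vector field on the disc that does not depend on $u$ or $U$.

Take $u=1$. In the Boltzmann–Shannon case, $w_0,w_1$ are the coefficients of $\rho$, namely $1$ and $\beta$. In the Burg case they are those of $\rho^2$, namely $(1+r^2)/(1-r^2)$ and $2\beta/(1-r^2)$. Thus, respectively,

$$H=\frac{|1-\beta|^2}{1-r^2},\qquad H=\frac{|1+r^2-2\beta|^2}{1-r^4}.$$

The level set $H=H(0)=1$ consists of the origin and the points with, respectively,

$$\cos\alpha=r,\qquad \cos\alpha=\frac{r(3+r^2)}{2(1+r^2)}.$$

Both right-hand sides lie in $(0,1)$ for $0<r<1$. The level set is therefore an open arc with both ends on the unit circle. The vector field does not vanish on it, because $\partial H/\partial\alpha\ne0$ away from the origin and Example 1 applies at the origin.

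It follows that the maximal solution $\beta(s)$ traverses the whole arc. By symmetry $\beta(-s)=\overline{\beta(s)}$, so it is defined for $|s|<s_*$, where $s_*\le\infty$. Assumption 1 then holds for every $U_0$ and every $0<S<s_*$, with $U$ large enough. As $S\uparrow s_*$ we have $|\beta(S)|\to1$, which forces $\min\rho_u^S\to0$ and $\max\rho_u^S\to\infty$.

## III. EXISTENCE AND STABILITY OF BEST ϕ-ENTROPY ESTIMATES

Let $I_n$ be the value of $(P_n)$. It is finite, by Jensen's inequality and because $f\in A_n$. Following [15], put

$$\Delta(u,v)=\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big).$$

For $x,y\in A_n$ of finite entropy, convexity of $A_n$ gives

$$\int\Delta(x,y)\,d\mu\le\frac{I_\phi(x)+I_\phi(y)}2-I_n. \tag{3}$$

The quantity $\Delta(u,v)$ increases when the interval between $u$ and $v$ is enlarged. By strict convexity, it is bounded away from zero when $u,v$ are bounded and $|u-v|$ is bounded away from zero.

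Minimizing sequences are bounded in $L_1$, since their mass is fixed and $\phi$ minus a supporting line at $1$ grows at least linearly. By (3) they are Cauchy in measure and have a common limit $x_n$. This is a generalized projection in the sense of Csiszár [4].

The next lemma is a quantitative form of the sufficiency part of [15, Theorem 2].

*Lemma 1:* Let $\phi$ be $C^2$ with $\phi''>0$ near a compact interval $U$, and let $\psi$ invert $\phi'$ there. Suppose that $y\in A_n$ has values in $U$ and that $q\in\mathcal T_n$ has values in $\phi'(U)$. Then

$$I_\phi(y)-I_n+\int\min(1,|x_n-y|^2)\,d\mu\le C\|y-\psi(q)\|_2^2,$$

where $C$ depends only on $\phi$ and $U$.

*Proof:* Put $D(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$ for $v\in U$. Then $D(u,v)\ge c\min(1,|u-v|^2)$ for all $u$, and $D(u,v)\le C|u-v|^2$ for $u\in U$. If $x\in A_n$, then $\int q(x-y)\,d\mu=0$, so

$$I_\phi(y)-I_\phi(x)+\int D(x,\psi(q))\,d\mu=\int D(y,\psi(q))\,d\mu .$$

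Insert the two bounds, let $x$ run through a minimizing sequence, and use the triangle inequality. □

Let $\omega_f$ denote the modulus of continuity of $f$. Combining (3) with the classical Menshov–Rademacher argument (see [10]) shows how little smoothness a counterexample can have.

*Theorem 1:* Let $\phi$ be $C^2$ with $\phi''>0$ near the range of $f$. If $\sum_j j\,\omega_f(2^{-j})^2<\infty$, then $x_n\to f$ a.e. In particular, this holds if $\omega_f(\delta)=O(\log^{-\alpha}(1/\delta))$ with $\alpha>1$.

*Proof:* Choose $U$ as in Lemma 1, with the range of $f$ in its interior. By Jackson's theorem there are $q\in\mathcal T_n$ with $\|\phi'(f)-q\|_\infty\le C\omega_f(1/n)$. Lemma 1 with $y=f$ gives, for large $n$,

$$e_n:=I_\phi(f)-I_n\le C\omega_f(1/n)^2 .$$

Let $\tilde u$ be the point of $U$ nearest to $u$. Since $\Delta(u,v)\ge c|\tilde u-\tilde v|^2$, inequality (3) yields

$$\|\tilde x_l-\tilde x_n\|_2^2\le C(e_n-e_l)\quad(l\ge n),\qquad \|f-\tilde x_n\|_2^2\le Ce_n .$$

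Each interval $[2^j,n]$ with $n\le2^{j+1}$ is a union of at most $j+1$ dyadic intervals. By the Cauchy–Schwarz inequality,

$$\int\max_{2^j\le n\le2^{j+1}}|\tilde x_n-f|^2d\mu\le Ce_{2^j}+C(j+1)^2(e_{2^j}-e_{2^{j+1}}).$$

Summation by parts shows that the right side is summable in $j$. Hence $\tilde x_n\to f$ a.e. Since the values of $f$ are interior to $U$, also $x_n\to f$ a.e. □

## IV. APPROXIMATE SOLUTIONS OF THE MOMENT PROBLEM

From now on $d\ge2$. The degree of a trigonometric polynomial means its largest degree in a single variable. We begin with the geometry of the moment sets.

*Lemma 2:* There are $a,a'\in\partial K$ and linearly independent $\ell,\ell'\in\mathbb R^d$ such that, as $z\to0$,

$$|a+z|_K=1+\ell\cdot z+O(|z|^2),\qquad |a'+z|_K=1+\ell'\cdot z+O(|z|^2).$$

They can be chosen with $|a'-a|_K<1$ and with $|ka+k'a'|_K\ne1$ for all nonzero integers $k,k'$.

*Proof:* By Alexandrov's theorem [6], a convex function has a second-order expansion almost everywhere. By homogeneity, $|\cdot|_K$ has one at almost every point of $\partial K$.

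Consider pairs of such points with $|a'-a|_K<1$. Their gradients have dual norm one and satisfy $\ell\cdot a=1$ and $\ell'\cdot a>0$. So if the gradients are dependent, they are equal. If this happened for almost all such pairs, the gradient would be a.e. constant on the connected set $\partial K$. That is impossible, since it is odd and nonzero. Thus the pairs with independent gradients have positive measure.

At these pairs the Lipschitz map $(a,a')\mapsto ka+k'a'$ from $\partial K\times\partial K$ to $\mathbb R^d$ has a surjective differential. By the coarea formula [6], almost none of them is mapped into the Lebesgue null set $\partial K$. There are only countably many $(k,k')$. □

The points $a,a'$ are linearly independent, because $a'=\pm a$ would give $\ell'=\pm\ell$. For $\gamma\in\mathbb Z^2$ put

$$a(\gamma)=\gamma_1a+\gamma_2(a'-a),\qquad \Gamma_*=\{\gamma:|a(\gamma)|_K<1\}.$$

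Then $a(\gamma)\in\partial K$ only for $\gamma=\pm(1,0)$ and $\gamma=\pm(1,1)$. The set $\Gamma_*$ is finite and symmetric, and

$$\Gamma_*\cap\{\gamma_1=\gamma_2\}=\{0\},\qquad \Gamma_*\cap\{\gamma_1-\gamma_2=1\}=\{(0,-1)\}. \tag{4}$$

For the second identity, note that on this line $\ell'\cdot a(\gamma)=\ell'\cdot a+\gamma_2$, where $0<\ell'\cdot a\le1$.

For an integer $J\ge0$, let $\Lambda_J\subset\mathbb Z\times\mathbb Z\times\mathbb Z^2$ consist of the following points and their negatives:

- all $(k,l,\gamma)$ with $\gamma\in\Gamma_*$;
- all $(k,l,(1,0))$ with $l\le J$;
- all $(k,l,(1,1))$ with $k\le0$.

The next lemma finds large pieces of these sets among the sets $nK$.

*Lemma 3:* For every large integer $M$ there are an integer $d\times4$ matrix $\Xi$ and integers $n_J\in[M^{10},2M^{10}]$, $0\le J\le M$, with the following properties. If $\lambda\in\mathbb Z^4$, $\xi\in\mathbb Z^d$ and $|\lambda|_\infty,|\xi|_\infty\le M$, then

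$$\xi+\Xi\lambda\in n_JK\iff\lambda\in\Lambda_J .$$

Moreover, $|\xi+\Xi\lambda|_\infty\le M^{12}$, and $|\xi+\Xi\lambda|_K>M$ if $\lambda\ne0$.

*Proof:* Choose $v,v'$ with $\ell\cdot v=\ell'\cdot v'=1$ and $\ell\cdot v'=\ell'\cdot v=0$. Let the columns of $\Xi$ be lattice points nearest to

$$M^4v',\qquad 2M^2v,\qquad M^{10}a,\qquad M^{10}(a'-a),$$

and put $n_J=M^{10}+(2J+1)M^2$. For $\lambda=(k,l,\gamma)$,

$$\xi+\Xi\lambda=M^{10}a(\gamma)+kM^4v'+2lM^2v+O(M). \tag{5}$$

By Lemma 2,

$$|\xi+\Xi\lambda|_K=\begin{cases}M^{10}+2lM^2+O(M),&\gamma=(1,0),\\ M^{10}+kM^4+O(M),&\gamma=(1,1).\end{cases}$$

This is at most $n_J$ exactly when $l\le J$, respectively $k\le0$. The negatives of these $\gamma$ follow by symmetry. For all other $\gamma$ the norm is $M^{10}|a(\gamma)|_K+O(M^5)$, and $|a(\gamma)|_K$ is bounded away from $1$. This proves the equivalence.

The upper bound follows from (5), and so does the lower bound when $\gamma\ne0$. When $\gamma=0$, apply $\ell$ and $\ell'$ to (5). □

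For the rest of this section Assumption 1 is in force. Constants may depend on $\phi,K,U_0,U,S$ and the chosen $\psi$, but not on $u\in U_0$, $B$, $N$ or $J$. Let $N$ be a large integer, and put

$$\varepsilon=\Big(\frac{2\pi S}{\log N}\Big)^{1/2},\qquad \mathcal J=\{J\in\mathbb Z:N/4\le J\le N/2\}.$$

We first solve the two finite moment problems that apply ahead of the front and behind it. Let

$$\Gamma_0=\Gamma_*\cup\{\pm(1,1)\},\qquad \Gamma_1=\Gamma_0\cup\{\pm(1,0)\}.$$

For $\theta\in\mathbb T^2$ write $\vartheta=\theta_1+\theta_2$. For $\nu=0,1$ define

$$m_\nu(\theta)=u+2\operatorname{Re}(Be^{i\vartheta})+2u\varepsilon(\cos\theta_2+\nu\cos\theta_1),$$

$$p_{\nu,B}=P_{\Gamma_\nu}m_\nu,\qquad \Phi_\nu(B)=\hat p_{\nu,B}(1,1),\qquad F=\Phi_1-\Phi_0 .$$

*Lemma 4:* The maps $\Phi_0,\Phi_1$ of $\mathbb C=\mathbb R^2$ are uniformly strongly monotone and have uniformly bounded first and second derivatives. The map $F$ has Lipschitz constant $O(\varepsilon^2)$, and

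$$\psi(p_{\nu,B}(\theta))=\rho_{u,B}(\vartheta)+O(\varepsilon),\qquad \frac{\partial\Phi_0}{\partial B}=\sigma+O(\varepsilon),\qquad F=\varepsilon^2u^2\frac{\partial H}{\partial\bar B}+O(\varepsilon^3).$$

*Proof:* The first sentence follows from the properties of $P_\Gamma$. Regard $\varepsilon$ temporarily as a free variable, and note that $\Phi_\nu=\partial W_{\Gamma_\nu}(m_\nu)/\partial\bar B$. Translation by $(\pi,\pi)$ shows that $\Phi_\nu$ is even in $\varepsilon$.

At $\varepsilon=0$, the function $m_\nu$ depends only on $\vartheta$, and hence so does $p_{\nu,B}$. By (4), $p_{\nu,B}$ then has degree at most one in $\vartheta$. So $\psi(p_{\nu,B})=\rho_{u,B}(\vartheta)$ for both values of $\nu$. This gives the first two expansions, and shows that $F=\partial_\varepsilon F=0$ at $\varepsilon=0$.

At $\varepsilon=0$, the Hessian of $W_{\Gamma_\nu}$ is the inverse of $\Pi_{\Gamma_\nu}w\Pi_{\Gamma_\nu}$, where $w=\psi'(p_{\nu,B})$ depends only on $\vartheta$. This operator preserves the value of $\gamma_1-\gamma_2$. By (4), its block on the line $\gamma_1-\gamma_2=1$ is

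$$(w_0)\quad\text{for }\nu=0,\qquad \begin{pmatrix}w_0&w_1\\ \bar w_1&w_0\end{pmatrix}\quad\text{for }\nu=1 .$$

The function $\partial_\varepsilon m_\nu$ is $u(\nu e^{i\theta_1}+e^{-i\theta_2})$ plus its conjugate. Therefore

$$\frac12\partial_\varepsilon^2\big[W_{\Gamma_1}(m_1)-W_{\Gamma_0}(m_0)\big]_{\varepsilon=0}=u^2\Big(\frac{2w_0-2\operatorname{Re}w_1}{w_0^2-|w_1|^2}-\frac1{w_0}\Big)=u^2H .$$

The third derivatives of $F$ are bounded. Taylor's formula in $\varepsilon$, applied to $F$ and to its derivative in $B$, gives the remaining claims. □

We now let $B$ depend on a variable $\tau\in\mathbb T$ that crosses the front. Let $\Pi_+$ be the projection onto frequencies $k\ge1$, and extend functions in $\Pi_+L_2$ analytically to the unit disc. Fix $J\in\mathcal J$ and put $r=1-1/N$. Let $\chi$ be the Poisson mean, at radius $r$, of the indicator of $(0,2\pi J/N]$.

*Lemma 5:* There is a continuous $B\in\Pi_+L_2$ such that

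$$\Pi_+\big[\Phi_0(B)+\chi F(B)\big]=0. \tag{6}$$

Every boundary value of $B$ is within $O(\varepsilon)$ of $\{b_u(s):|s|\le S\}$. If $|\tau-2\pi J/N|\le2\pi/N$, then $B(e^{i\tau})=b_u(S)+O(\varepsilon)$.

*Proof:* The bracket in (6) equals $(1-\chi)\Phi_0(B)+\chi\Phi_1(B)$, and $0\le\chi\le1$. The left side is therefore a Lipschitz, strongly monotone map $T$ of the real Hilbert space $\Pi_+L_2$. It has a zero, since $B\mapsto B-cT(B)$ is a contraction for small $c>0$.

Let a superscript $\delta$ denote translation by $\delta$. Subtract the translate of (6) from (6), and pair the result with $B-B^\delta$. Monotonicity and $|F|\le C\varepsilon^2$ give

$$\|B-B^\delta\|_2\le C\varepsilon^2\|\chi-\chi^\delta\|_2\le C\varepsilon^2\min(|\delta|^{1/2},N^{1/2}|\delta|). \tag{7}$$

The second bound implies $\sum k^2|\hat B(k)|^2\le C\varepsilon^4N$. So $B$ is continuous, and by the Cauchy–Schwarz inequality

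$$|B(e^{i\tau})-B(re^{i\tau})|\le\sum_{k\ge1}|\hat B(k)|\min(1,k/N)\le C\varepsilon^2. \tag{8}$$

The first bound in (7) implies, for every arc $I$,

$$|I|^{-2}\int_I\!\int_I|B(e^{i\tau})-B(e^{i\tau'})|^2d\tau\,d\tau'\le C\varepsilon^4 .$$

Thus $\|B\|_{BMO}\le C\varepsilon^2$. Let $\mathcal P_z$ denote the Poisson integral at $z$. The standard inequality $\mathcal P_z|B-B(z)|^2\le C\|B\|_{BMO}^2$ [9, Ch. VI] yields

$$\mathcal P_z|B-B(z)|^2\le C\varepsilon^4,\qquad |z|<1. \tag{9}$$

Fix $z$ and write $b=B(z)$. By Lemma 4, the bracket in (6) equals

$$\Phi_0(b)+\frac{\partial\Phi_0}{\partial B}(b)(B-b)+\frac{\partial\Phi_0}{\partial\bar B}(b)\overline{(B-b)}+\chi F(b)+O(|B-b|^2+\varepsilon^2|B-b|).$$

Apply the functional $g\mapsto(\Pi_+g)'(z)$. It annihilates constants and $\bar B$, and by Cauchy's formula it is bounded by $\mathcal P_z|g|/(1-|z|^2)$. From (6) and (9) we get

$$\frac{\partial\Phi_0}{\partial B}(b)\,B'(z)+F(b)\,(\Pi_+\chi)'(z)=O\Big(\frac{\varepsilon^4}{1-|z|}\Big).$$

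The same bound on the functional gives $|B'(z)|\le C\varepsilon^2/(1-|z|)$ and $|(\Pi_+\chi)'(z)|\le C/(1-|z|)$.

Summing the Fourier series shows that $\varepsilon^2\Pi_+\chi=iZ$, where

$$Z(z)=\frac S{\log N}\log\frac{1-rz}{1-re^{-2\pi iJ/N}z}.$$

The expansions of Lemma 4 and definition (1) now give

$$B'(z)=X(B(z))Z'(z)+O\Big(\frac{\varepsilon^3}{1-|z|}\Big). \tag{10}$$

Integrate (10) along the radius from $0$ to $re^{i\tau}$, starting from $B(0)=Z(0)=0$. The error term contributes $O(\varepsilon^3\log N)=O(\varepsilon)$. The total variation of $\operatorname{Re}Z$ is $O(1)$. That of $\operatorname{Im}Z$ is $O(\varepsilon^2)$, because the argument of a nonvanishing affine function varies by at most $\pi$ on a segment. Since $X$ is bounded and Lipschitz, Gronwall's inequality gives

$$B(re^{i\tau})=b_u\big(\operatorname{Re}Z(re^{i\tau})\big)+O(\varepsilon).$$

We have $|\operatorname{Re}Z|\le S+O(\varepsilon^2)$ everywhere. Since $J\in\mathcal J$, we also have $\operatorname{Re}Z(re^{i\tau})=S+O(\varepsilon^2)$ when $|\tau-2\pi J/N|\le2\pi/N$. Together with (8), this proves the lemma. □

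Write the points of $\mathbb T^4$ as $(\tau,\eta,\theta)$, with dual variables $(k,l,\gamma)$. Put $\iota(\tau)=\lceil N\tau/2\pi\rceil$ for $0<\tau\le2\pi$.

We say that real functions $Y,Q\in L_2(\mathbb T^4)$ form a *$J$-pair for the datum $g$* if the spectrum of $Q$ lies in $\Lambda_J$ and that of $Y-g$ misses $\Lambda_J$. The *defect* of the pair is $\|Y-\psi(Q)\|_2$.

Suppose that two $J$-pairs have data $g,g'$ and defects at most $\delta$. Then $Y-Y'-(g-g')$ is orthogonal to $Q-Q'$. Since $\psi'$ lies between two positive constants, it follows that

$$\|Q-Q'\|_2+\|Y-Y'\|_2\le C(\|g-g'\|_2+\delta). \tag{11}$$

*Lemma 6:* For all large $N$ there is a real function $h$ on $\mathbb T^4$, with mean zero and $|h|\le4\varepsilon$, such that for each $u\in U_0$ and $J\in\mathcal J$ the datum $u(1+h)$ has a $J$-pair $(Y_{u,J},Q_{u,J})$ satisfying

$$\|Y_{u,J}-\psi(Q_{u,J})\|_2+\big\|(Y_{u,J}-\rho_u^S(\vartheta))\,1_{\{\iota=J\}}\big\|_2\le C\varepsilon N^{-1/2}. \tag{12}$$

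The functions $h,Y_{u,J},Q_{u,J}$ are trigonometric polynomials of degree at most $N^3$. The values of $Y_{u,J}$ lie in $U$, and those of $Q_{u,J}$ lie in $\phi'(U)$.

*Proof:* Define

$$\Theta=(\theta_1+\iota(\tau)\eta,\ \theta_2-\iota(\tau)\eta),\qquad h_0=2\varepsilon(\cos\Theta_1+\cos\Theta_2).$$

Note that $\Theta_1+\Theta_2=\vartheta$. Let $\nu=1_{\{\iota\le J\}}$, take $B=B(e^{i\tau})$ from Lemma 5, and set

$$Y=\psi(p_{\nu,B}(\Theta)),\qquad Q=p_{\nu,B}(\Theta)+2\operatorname{Re}\big((\chi-\nu)F(B)e^{i\vartheta}\big).$$

We check that this is a $J$-pair for $g=u(1+h_0)$ by examining the coefficient of each $e^{i\gamma\cdot\theta}$.

- If $\gamma\notin\Gamma_1$, the coefficient in $Q$ vanishes.
- If $\gamma\in\Gamma_*$, the coefficient in $Y-g$ vanishes, by the definition of $p_{\nu,B}$.
- If $\gamma=(1,0)$, both coefficients are functions of $\tau$ multiplied by $e^{i\iota(\tau)\eta}$. The one in $Q$ vanishes where $\iota>J$, and the one in $Y-g$ vanishes where $\iota\le J$.
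- If $\gamma=(1,1)$, the coefficient in $Y-g$ is $B$, which has only frequencies $k\ge1$. The coefficient in $Q$ is $\Phi_0(B)+\chi F(B)$, which has only frequencies $k\le0$ by (6).

The remaining two values of $\gamma$ follow by conjugation. Since $\|\chi-\nu\|_2\le CN^{-1/2}$, the defect is $O(\varepsilon^2N^{-1/2})$.

By Lemmas 4 and 5, at every point both $Y$ and $\psi(Q)$ are within $O(\varepsilon)$ of $\rho_u^s(\vartheta)$ for some $|s|\le S$. On the set $\{\iota=J\}$, of measure $1/N$, we may take $s=S$. So (12) holds for $Y,Q$, and Assumption 1 gives the required ranges for large $N$.

It remains to pass to polynomials. Translation by $\zeta\in\mathbb T^4$ changes $\iota$ on a set of measure $O(N|\zeta|)$. Elsewhere it changes $h_0$ by at most $C\min(1,N|\zeta|)$. Translates of $J$-pairs are $J$-pairs, so (11) gives

$$\|Y-Y^\zeta\|_2^2+\|Q-Q^\zeta\|_2^2\le C(N|\zeta|+\varepsilon^2/N).$$

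Convolve $h_0$, $Y$ and $Q$ with the product Fejér kernel of degree $N^3$, whose first absolute moment is $O(N^{-3}\log N)$. This preserves the spectral conditions and the bounds on the values. It changes $Y$ and $Q$ by $O(\varepsilon N^{-1/2})$ in $L_2$. □

## V. DIVERGENCE FOR TRIGONOMETRIC MOMENT CONSTRAINTS

We transplant these solutions to $\mathbb T^d$ by a product of Riesz type with random phases.

*Lemma 7:* Let $\mathcal S$ be a nonempty finite or countable set. Suppose that Assumption 1 holds for $U_0$ and each $S\in\mathcal S$, with $U$ depending on $S$. Then every continuous $g:\mathbb T^d\to\operatorname{int}U_0$ is a uniform limit of continuous functions $f:\mathbb T^d\to U_0$ with the following properties.

a) For almost every $t$ and every $S\in\mathcal S$, each value of $\rho^S_{f(t)}$ is a limit point of $x_n(t)$.

b) We have $\omega_f(\delta)=O(\log^{-\alpha}(1/\delta))$ for every $\alpha<1/2$. If $\mathcal S$ has one element, this also holds for $\alpha=1/2$.

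*Proof:* Choose a sequence $S_j$ that takes each value in $\mathcal S$ infinitely often. Introduce new values so slowly that $S_j$, the threshold for $N$ in Lemma 6, and the finitely many $S_j$-dependent constants used below are all $O(j)$.

Let $f_0$ be a real trigonometric polynomial close to $g$. Take $N_1\ge\deg f_0$ large and put $N_{j+1}=N_j^{36}$. Let $\varepsilon_j,\mathcal J_j,h_j$ be the objects of Section IV for $S=S_j$ and $N=N_j$. Let $\Xi_j$ and $n_{j,J}$ be given by Lemma 3 with $M=N_j^3$.

Take independent uniform random points $\zeta_j^0\in\mathbb T^4$, and define

$$\zeta_j(t)=\zeta_j^0+\Xi_j^{\mathsf T}t,\qquad f_j(t)=f_{j-1}(t)\big(1+h_j(\zeta_j(t))\big).$$

Since $\sum_j\varepsilon_j=O((\log N_1)^{-1/2})$, for large $N_1$ the $f_j$ have values in $U_0$ and converge uniformly to a function $f$ close to $g$.

By Lemma 3 and induction, $\deg f_j\le N_{j+1}$, and $f_j-f_{j-1}$ has no frequencies in $N_j^3K$. As $n_{j,J}\le2N_j^{30}<N_{j+1}^3$, we obtain

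$$\hat f=\hat f_j\quad\text{on } n_{j,J}K,\qquad J\in\mathcal J_j . \tag{13}$$

Bernstein's inequality gives

$$\omega_f(\delta)\le C\delta+C\sum_j\varepsilon_j\min(1,N_{j+1}\delta).$$

The terms with $N_{j+1}\le\delta^{-1/2}$ contribute $O(\delta^{1/2})$. For the others, $\log N_j>\frac1{72}\log(1/\delta)$. The numbers $\log N_j$ grow geometrically, and $\varepsilon_j\le C_\alpha(\log N_j)^{-\alpha}$ for each $\alpha$ named in b). This proves b).

To prove a), fix $j$ and write $N=N_j$. Let $k_i$ be the Bernstein basis polynomials of degree $N^2$ on $U_0$, with nodes $u_i$. They are nonnegative on $U_0$, and there

$$\sum_ik_i(u)=1,\qquad\sum_ik_i(u)u_i=u,\qquad\sum_ik_i(u)|u_i-u|\le C/N. \tag{14}$$

For $J\in\mathcal J_j$ put

$$y_J(t)=\sum_ik_i(f_{j-1}(t))\,Y_{u_i,J}(\zeta_j(t)),\qquad q_J(t)=\sum_ik_i(f_{j-1}(t))\,Q_{u_i,J}(\zeta_j(t)).$$

These functions have values in $U$ and $\phi'(U)$, respectively. By (14),

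$$y_J-f_j=\sum_ik_i(f_{j-1})\,\big[Y_{u_i,J}-u_i(1+h_j)\big](\zeta_j).$$

Each $k_i(f_{j-1})$ has degree at most $N^3$. Lemma 3 and (13) therefore show that

$$y_J\in A_{n_{j,J}},\qquad q_J\in\mathcal T_{n_{j,J}}. \tag{15}$$

Fix $t$ and the earlier random points, and let $u=f_{j-1}(t)$. The point $\zeta_j(t)$ is uniform on $\mathbb T^4$. By (11), (12) and (14), the random variables $y_J(t)$ and $q_J(t)$ differ from $Y_{u,J}(\zeta_j(t))$ and $Q_{u,J}(\zeta_j(t))$ by $O(\varepsilon_jN^{-1/2})$ in root mean square.

Let $\iota_j(t)$ and $\vartheta_j(t)$ be the values of $\iota$ and $\vartheta$ at $\zeta_j(t)$. Put

$$r_j(t)=\rho^{S_j}_{f_{j-1}(t)}(\vartheta_j(t)),$$

$$R_j=\sum_{J\in\mathcal J_j}\int\Big(|y_J-\psi(q_J)|^2+1_{\{\iota_j=J\}}|y_J-r_j|^2\Big)d\mu .$$

There are fewer than $N$ terms, so (12) gives $\mathbb ER_j=O(j\varepsilon_j^2)$. Hence $\sum_jjR_j<\infty$ almost surely.

For fixed $t$ the points $\zeta_j(t)$ are independent and uniform, and $\iota_j(t)\in\mathcal J_j$ with probability at least $1/5$. By the Borel–Cantelli lemma, the following holds almost surely:

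$(*)$ For every $S\in\mathcal S$ and every nonempty open arc, there are infinitely many $j$ with $S_j=S$, $\iota_j(t)\in\mathcal J_j$ and $\vartheta_j(t)$ in that arc.

By Fubini's theorem we can fix the points $\zeta_j^0$ so that $\sum_j jR_j<\infty$ and $(*)$ holds for almost every $t$. By (15), Lemma 1 applies to each pair $y_J,q_J$. It gives

$$\sum_j\int_{\{\iota_j\in\mathcal J_j\}}\min\big(1,|x_{n_{j,\iota_j(t)}}(t)-r_j(t)|^2\big)\,d\mu(t)\le C\sum_jjR_j<\infty .$$

Thus, for almost every $t$, we have $x_{n_{j,\iota_j(t)}}(t)-r_j(t)\to0$ along the indices with $\iota_j(t)\in\mathcal J_j$. Since $f_{j-1}(t)\to f(t)$ and $\rho_u^S(\vartheta)$ is continuous in $(u,\vartheta)$, property $(*)$ gives a). □

*Theorem 2:* Let $d\ge2$ and let $K$ be any symmetric convex body. Suppose that $\phi$ is $C^4$ with $\phi'''\ne0$ on an open interval $V\subset(0,\infty)$. For every continuous $g:\mathbb T^d\to V$ there is $\kappa>0$ such that $g$ is a uniform limit of continuous positive densities $f$ with

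$$\omega_f(\delta)=O(\log^{-1/2}(1/\delta))$$

for which, at almost every $t$, each number in $[f(t)-\kappa,f(t)+\kappa]$ is a limit point of $x_n(t)$.

In particular, if $\phi$ is $C^4$ and not quadratic on $(0,\infty)$, the best ϕ-entropy estimates of some continuous positive density diverge almost everywhere.

*Proof:* On $V$ the function $\phi''$ is nonnegative and strictly monotone, hence positive. So every compact subinterval of $V$ is regular. Choose $U_0\subset V$ with the range of $g$ in its interior, and take $S$ and $\kappa$ from Example 1. Apply Lemma 7 with $\mathcal S=\{S\}$. □

*Theorem 3:* Let $d\ge2$, let $K$ be any symmetric convex body, and let $\phi(u)=u\log u$ or $\phi(u)=-\log u$. Every continuous positive function on $\mathbb T^d$ is a uniform limit of continuous positive densities $f$ for which, at almost every $t$, the set of limit points of $x_n(t)$ is $[0,\infty]$. These densities can be chosen with $\omega_f(\delta)=O(\log^{-\alpha}(1/\delta))$ for every $\alpha<1/2$.

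*Proof:* Choose $U_0$ with the range of the given function in its interior. Let $\mathcal S$ be a sequence increasing to the number $s_*$ of Example 2. For each $u\in U_0$, the ranges of $\rho_u^S$, $S\in\mathcal S$, cover $(0,\infty)$. Apply Lemma 7, and recall that the set of limit points is closed in $[0,\infty]$. □

*Corollary 1:* Let $d\ge2$ and $\phi(u)=u\log u$. The densities whose estimates have limit set $[0,\infty]$ at almost every point form a residual subset of the continuous positive functions, with the uniform topology.

*Proof:* Let $p_n$ minimize the strictly convex function $\int(e^p-fp)\,d\mu$ over $\mathcal T_n$. This function is coercive, locally uniformly in $f$, so $p_n$ depends continuously on $f$. The first-order condition says that $e^{p_n}\in A_n$, and Lemma 1 gives $x_n=e^{p_n}$.

For an integer $k\ge1$ and a nonempty open interval $V\subset(0,\infty)$ with rational endpoints, consider the set of $f$ such that

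$$\mu\{t:\ x_n(t)\in V\text{ for some }n\ge k\}>1-1/k .$$

It is open by the continuity just proved, and dense by Theorem 3. Every $f$ in the intersection of these countably many sets has the stated property. □

The exclusion of quadratic $\phi$ in Theorem 2 cannot be dropped, since $\phi(u)=u^2$ on $\mathbb R$ with cubic $K$ gives a.e. convergence [8], [14]. We have not decided the case of the quadratic entropy with the constraint $x\ge0$. Theorems 1 and 2 also leave undecided the moduli $\log^{-\alpha}(1/\delta)$ with $1/2<\alpha\le1$.
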